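# The Causal Risk of Ridge Regression from a Geometric Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Vankadara, Rendsburg, von Luxburg and Ghoshdastidar (2022), which gives the almost sure limits of the causal bias and variance of ridge regression and of the min-norm interpolator under linear confounding. Its proof uses the Marchenko–Pastur theorem, an extension of that theorem to bilinear forms, Vitali's theorem, and an exchange of limits. We give a short proof that needs none of these. In a suitable orthonormal basis, the part of a vector that ridge regression fails to recover is asymptotically a geometric sequence. Bias and variance follow from its first term and its sum of squares. The only probabilistic estimate is the Chernoff bound for a $\chi^2$ variable. The result holds for all penalties on one event of probability one and includes the interpolation threshold. The resulting formula also shows that the limiting risk is convex after a change of variables, which recovers the theorems of the same paper on optimal regularization.

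## 1 Introduction

We consider the task of predicting the effect of an intervention on covariates $x\in\mathbb R^d$ from $n$ observational samples. With a hidden confounder, a regression estimator suffers both from sampling error and from aiming at the wrong parameter. Janzing (2019) argued that regularization can reduce both errors. Vankadara et al. (2022) made this precise for isotropic Gaussian covariates by computing the limiting causal risk as $d/n\to\gamma\in(0,\infty)$.

Their formulas involve only the root of a quadratic equation, yet their derivation rests on substantial results from random matrix theory. This raises a question: *can the formulas be read off directly from the linear system that ridge regression solves?*

### 1.1 Motivation and Related Work

**Risk asymptotics through resolvents.** Vankadara et al. follow the approach of Dicker (2016), Dobriban and Wager (2018) and Hastie et al. (2022). Their proof has four steps:

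1. The theorem of Marchenko and Pastur (1967) gives the trace of the resolvent.
2. The theorem of Rubio and Mestre (2011) gives its bilinear forms.
3. Vitali's theorem allows these limits to be differentiated, which gives the squared resolvent.
4. The limits $n\to\infty$ and $\lambda\to0$ are exchanged to reach the interpolator.

For the last step they refer to earlier work. The usual justification is a lower bound on the smallest nonzero singular value (Bai and Yin, 1993), which degenerates at $\gamma=1$.

Existing simplifications address parts of this route. The calculus of deterministic equivalents (Dobriban and Sheng, 2021) shortens the computation but takes the resolvent limit as input. The short proof of Yaskov (2016) supplies step 1 through martingale concentration, rank-one updates and a fixed-point equation. The elementary analysis of Mourtada and Rosasco (2022) gives risk bounds rather than exact limits.

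**Bidiagonal models.** Our starting point is the bidiagonalization of Golub and Kahan (1965), whose entries are $\chi$-distributed for a Gaussian matrix (Silverstein, 1985; Dumitriu and Edelman, 2002). The closest earlier work is Duy (2018), where the limiting tridiagonal matrix in (9) below appears, up to signs. For $\gamma<1$, he proves convergence of the spectral measure by moments and identifies the limit by its Stieltjes transform. He then passes to the eigenvalue distribution using the Dirichlet law of the spectral weights. Deift and Trogdon (2021) and Paquette and Trogdon (2023) use bidiagonalization from a prescribed vector to analyze Krylov solvers.

We take the reduction from this literature and reprove it. That geometric sequences solve constant tridiagonal systems is also classical. Our contribution is to use these facts to approximate a single *vector*, which replaces steps 1–3 together and involves no spectral measure.

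**Exact computations for least squares.** Belkin et al. (2020) obtain the expected risk of the Gaussian min-norm estimator from rotational invariance and inverse Wishart moments. We use the same invariance for the bias. For the variance we use the negative second moment identity (Tao and Vu, 2010), which leads directly to almost sure convergence.

### 1.2 Our Contributions

- **A self-contained proof of the risk asymptotics (Section 3).** We prove the main theorem of Vankadara et al. under its original hypotheses. No result from random matrix theory or complex analysis is assumed, and no limit is interchanged with a derivative.
- **The interpolator without an exchange of limits (Section 3).** Its bias and variance are explicit functions of $\chi^2$ variables. One argument covers $\gamma<1$, $\gamma=1$ and $\gamma>1$.
- **Optimal regularization by convexity (Section 4).** The limiting risk is strictly convex in the ratio of the geometric sequence. All regimes of the optimal penalty follow from this.

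## 2 Problem Setup

Let $M\in\mathbb R^{d\times l}$, $\alpha\in\mathbb R^l$, $\beta\in\mathbb R^d$ and $\sigma^2>0$. The causal model is

$$
z\sim\mathcal N(0,I_l),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\qquad x=Mz,\qquad y=x^T\beta+z^T\alpha+\varepsilon,
$$

with $z$ and $\varepsilon$ independent. As in the original theorem, the covariates are isotropic: $MM^T=I_d$. The confounding parameter, statistical parameter and statistical noise are

$$
\Gamma=M\alpha,\qquad \tilde\beta=\beta+\Gamma,\qquad \tilde\sigma^2=\sigma^2+\|\alpha\|^2-\|\Gamma\|^2 .
$$

**Estimators and causal risk.** The rows of $X\in\mathbb R^{n\times d}$ and the entries of $Y\in\mathbb R^n$ hold $n$ independent observations. Thus $X$ is *standard Gaussian*, meaning that its entries are independent $\mathcal N(0,1)$ variables. The ridge estimator with penalty $\lambda>0$ and the min-norm interpolator are

$$
\hat\beta_\lambda=(X^TX+n\lambda I)^{-1}X^TY,\qquad \hat\beta_0=(X^TX)^+X^TY .
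$$

The causal risk of $b\in\mathbb R^d$ is $R^C(b)=\mathbb E_x\mathbb E_{y|do(x)}(x^Tb-y)^2$. In this expectation, $x\sim\mathcal N(0,I_d)$ is drawn independently of $(z,\varepsilon)$ and inserted into the equation for $y$. Given $X$, the causal bias and variance are

$$
B_\lambda=\|\mathbb E_{Y|X}\hat\beta_\lambda-\beta\|^2,\qquad
V_\lambda=\mathbb E_{Y|X}\|\hat\beta_\lambda-\mathbb E_{Y|X}\hat\beta_\lambda\|^2 .
$$

**The residual matrix.** Write $\hat\Sigma=X^TX/n$. For $\lambda>0$ let $P_\lambda=\lambda(\hat\Sigma+\lambda I)^{-1}$, and let $P_0$ be the orthogonal projection onto $\ker X$. Then $P_\lambda u$ is the part of $u$ that the estimator misses on the noiseless data $Y=Xu$. The following standard decomposition is proved in Appendix A.

**Proposition 1 (Causal Bias and Variance).** *For every $\lambda\ge0$,*

$$
\mathbb E_{Y|X}R^C(\hat\beta_\lambda)=B_\lambda+V_\lambda+\tilde\sigma^2+\|\Gamma\|^2,
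\qquad B_\lambda=\|\Gamma-P_\lambda\tilde\beta\|^2 .
$$

*With $e_1,\dots,e_d$ the standard basis, the variance is*

$$
V_\lambda=\frac{\tilde\sigma^2}{n\lambda}\sum_{j=1}^d\left(e_j^TP_\lambda e_j-\|P_\lambda e_j\|^2\right)\quad(\lambda>0),
\qquad V_0=\tilde\sigma^2\operatorname{Tr}(X^TX)^+ .
$$

### 2.1 The Shrinkage Factor

Let $t_0=\min\{1,1/\gamma\}$. We parameterize the penalty by the *shrinkage factor* $t\in(0,t_0)$ through

$$
\lambda=\frac{(1-t)(1-\gamma t)}{t},\qquad\text{equivalently}\qquad \gamma t+\frac1t=1+\gamma+\lambda. \tag{1}
$$

On this interval $\gamma t^2<1$, so $d\lambda/dt=\gamma-1/t^2<0$. The penalty decreases from $\infty$ to $0$, and each $\lambda>0$ corresponds to exactly one $t$. We set

$$
p=1-t,\qquad q=\frac{(1-t)^2}{1-\gamma t^2},\qquad\text{so that}\qquad
p-q=\frac{t(1-t)(1-\gamma t)}{1-\gamma t^2}=\frac{\lambda t^2}{1-\gamma t^2}. \tag{2}
$$

## 3 Causal Risk in High Dimensions

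### 3.1 Precise Asymptotics

Throughout, $d=d(n)$ and $d/n\to\gamma\in(0,\infty)$. The vectors $\beta$ and $\Gamma$ are deterministic, and the matrices $X$ for different $n$ may depend on each other arbitrarily. The proofs for this section are in Appendix B.

**Theorem 2 (Limiting Causal Bias and Variance; Vankadara et al., 2022, Section 3.1).** *Fix $\|\beta\|^2=r^2$, $\|\Gamma\|^2=\omega^2$, $\langle\Gamma,\beta\rangle=\eta$ and $\tilde\sigma^2$. Let $s^2=r^2+\omega^2+2\eta$, and for $x<0$ let*

$$
m(x)=\frac{1-\gamma-x-\sqrt{(1-\gamma-x)^2-4\gamma x}}{2\gamma x}.
$$

*Almost surely, for all $\lambda>0$ simultaneously,*

$$
B_\lambda\to\mathcal B_\lambda=\omega^2+s^2\lambda^2m'(-\lambda)-2(\omega^2+\eta)\lambda m(-\lambda), \tag{3}
$$

$$
V_\lambda\to\mathcal V_\lambda=\tilde\sigma^2\gamma\big(m(-\lambda)-\lambda m'(-\lambda)\big). \tag{4}
$$

*For the min-norm interpolator, almost surely,*

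$$
B_0\to\mathcal B_0=\omega^2+(r^2-\omega^2)\Big(1-\frac1\gamma\Big)_+,\qquad
V_0\to\mathcal V_0=\tilde\sigma^2\,\frac{\min\{1,\gamma\}}{|1-\gamma|}, \tag{5}
$$

*where $\mathcal V_0=\infty$ if $\gamma=1$. These values are the limits of (3) and (4) as $\lambda\to0^+$. For every $\lambda\ge0$, the expected causal risk given $X$ therefore converges to $\mathcal R_\lambda=\mathcal B_\lambda+\mathcal V_\lambda+\tilde\sigma^2+\omega^2$.*

### 3.2 Basic Behavior of the Residual

We only need to apply $P_\lambda$ to at most $d+3$ deterministic unit vectors. Let $\mathcal U_n$ consist of $e_1,\dots,e_d$ and the normalizations of the nonzero vectors among $\beta,\Gamma,\tilde\beta$. Theorem 2 follows by inserting the next two results into Proposition 1.

**Proposition 3 (Ridge Residual).** *Almost surely, for every $\lambda>0$ and uniformly in $u\in\mathcal U_n$,*

$$
u^TP_\lambda u\to p\qquad\text{and}\qquad \|P_\lambda u\|^2\to q .
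$$

Both limits have the same source. In a suitable orthonormal basis starting with $u$, the matrix $\hat\Sigma$ is tridiagonal and its leading entries are nearly deterministic. Substitution into $(\hat\Sigma+\lambda I)P_\lambda u=\lambda u$ shows that

$$
P_\lambda u\approx(1-t)\,(1,\rho,\rho^2,\dots),\qquad \rho=\sqrt\gamma\,t<1 .
$$

The first entry of this sequence is $p$, and its sum of squares is $q$.

**Proposition 4 (Min-Norm Residual and Variance).** *Almost surely, uniformly in $u\in\mathcal U_n$,*

$$
u^TP_0u=\|P_0u\|^2\to\Big(1-\frac1\gamma\Big)_+,\qquad\text{and}\qquad
\operatorname{Tr}(X^TX)^+\to\frac{\min\{1,\gamma\}}{|1-\gamma|}\in(0,\infty].
$$

## 4 On Optimal Regularization

Assume $s^2>0$. Let $\zeta=(\omega^2+\eta)/s^2$ be the confounding strength of Vankadara et al., and let $\kappa=\tilde\sigma^2/s^2$ be the inverse statistical signal-to-noise ratio. The proof of Theorem 2 produces the limiting risk in the form

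$$
\mathcal R_\lambda=\tilde\sigma^2-2\eta+s^2\big(h(t)+2\zeta t\big),\qquad
h(t)=\frac{(1-t)^2+\kappa\gamma t^2}{1-\gamma t^2}. \tag{6}
$$

The function $h$ is strictly convex, and confounding only adds an affine term.

Let $\lambda_C$ minimize $\mathcal R_\lambda$ over $[0,\infty]$, where $\lambda=\infty$ corresponds to $t=0$. The optimal statistical penalty $\lambda_S$ is the minimizer for the unconfounded model with the same $s^2$ and $\tilde\sigma^2$. The next statement collects the three theorems in Sections 4 and 5 of Vankadara et al. Its proof is in Appendix C.

**Theorem 5 (Regimes of the Optimal Penalty).** *Let $\zeta_0=-\kappa\gamma\max\{1,\gamma\}/(1-\gamma)^2$, with $\zeta_0=-\infty$ if $\gamma=1$. The minimizer $\lambda_C$ is unique and depends only on $\gamma,\kappa,\zeta$. Moreover:*

1. *$\lambda_C=0$ if and only if $\zeta\le\zeta_0$. If $\zeta<\zeta_0$, the risk has a positive right derivative at $\lambda=0$.*
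2. *$\lambda_C=\infty$ if and only if $\zeta\ge1$.*
3. *If $\zeta_0<\zeta<1$, then $\partial_\zeta\lambda_C>0$.*
4. *$\lambda_S=\kappa\gamma$, and $\lambda_C-\lambda_S$ has the same sign as $\zeta$.*

The positive derivative in the first item is the sense in which Vankadara et al. call the optimal regularization negative.

## 5 Discussion

The resolvent approach computes the scalar $u^TP_\lambda u$ and then needs a separate argument for $\|P_\lambda u\|^2$. Approximating the vector $P_\lambda u$ gives both. The approximation depends on finitely many $\chi^2$ variables that do not involve $\lambda$. A union bound over the coordinate directions therefore gives the traces, and all penalties are covered on the same event.

The argument uses rotational invariance, so it relies on the covariates being Gaussian and isotropic. Both properties are hypotheses of the theorem. Resolvent methods also apply to other designs, which we do not treat here.

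## Appendix A. Proof of Proposition 1

Under intervention, $y-x^T\beta$ is centered, is independent of $x$, and has variance $\sigma^2+\|\alpha\|^2=\tilde\sigma^2+\|\Gamma\|^2$. Hence $R^C(b)=\|b-\beta\|^2+\tilde\sigma^2+\|\Gamma\|^2$. Splitting $\hat\beta_\lambda$ into its conditional mean and a centered part gives the risk formula.

For observational data, $y-x^T\tilde\beta=z^T(\alpha-M^T\Gamma)+\varepsilon$. This variable has variance $\tilde\sigma^2$. Its covariance with $x$ is $M\alpha-\Gamma=0$, so by joint Gaussianity it is independent of $x$. Thus $Y|X\sim\mathcal N(X\tilde\beta,\tilde\sigma^2I_n)$.

Write $\hat\beta_\lambda=A_\lambda Y$. Since $A_\lambda X=I-P_\lambda$, we have $\mathbb E_{Y|X}\hat\beta_\lambda-\beta=\Gamma-P_\lambda\tilde\beta$. Finally, $V_\lambda=\tilde\sigma^2\operatorname{Tr}A_\lambda A_\lambda^T$, where $A_0A_0^T=(X^TX)^+$ and, for $\lambda>0$,

$$
A_\lambda A_\lambda^T=\frac1n\hat\Sigma(\hat\Sigma+\lambda I)^{-2}=\frac{P_\lambda-P_\lambda^2}{n\lambda}.\qquad\blacksquare
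$$

## Appendix B. Proofs for Section 3

We begin with two classical facts about Gaussian variables.

**Lemma 6 (Uniform Law of Large Numbers for $\chi^2$ Variables).** *Fix $C>0$. For each $n$, take at most $Cn$ variables $W_i\sim\chi^2_{k_i}$ with $0\le k_i\le Cn$, where $\chi^2_0=0$. Whatever their dependence, $\max_i|W_i-k_i|/n\to0$ almost surely.*

*Proof.* For $|\theta|\le1/4$,

$$
\mathbb Ee^{\theta(W_i-k_i)}=\big(e^{-\theta}/\sqrt{1-2\theta}\big)^{k_i}\le e^{2Cn\theta^2}.
$$

For $0<\delta\le C$, Markov's inequality with $\theta=\pm\delta/(4C)$ and a union bound give

$$
\mathbb P\big(\max_i|W_i-k_i|>\delta n\big)\le2Cn\,e^{-\delta^2n/(8C)}.
$$

This is summable in $n$, so the Borel–Cantelli lemma applies. $\blacksquare$

**Lemma 7 (Bidiagonalization).** *Let $u$ be a deterministic unit vector and $1\le K<\min\{n,d\}$. There are orthonormal vectors $v_0=u,v_1,\dots,v_K$ in $\mathbb R^d$ and $w_0,\dots,w_{K-1}$ in $\mathbb R^n$, depending on $X$, such that for $0\le k<K$,*

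$$
Xv_k=a_kw_k-b_kw_{k-1},\qquad X^Tw_k=a_kv_k-b_{k+1}v_{k+1}. \tag{7}
$$

*Here $b_0=0$, and $a_k,b_{k+1}\ge0$ satisfy $a_k^2\sim\chi^2_{n-k}$ and $b_{k+1}^2\sim\chi^2_{d-k-1}$.*

*Proof.* A standard Gaussian matrix remains standard Gaussian after multiplication by an independent orthogonal matrix. We make three orthogonal changes of basis.

1. Choose a deterministic basis of $\mathbb R^d$ that starts with $u$.
2. Change the basis of $\mathbb R^n$, as a function of the first column only, so that this column becomes $(a_0,0,\dots,0)^T$. Then $a_0^2\sim\chi_n^2$, and the other columns remain standard Gaussian.
3. Change the last $d-1$ basis vectors of $\mathbb R^d$, as a function of the last $d-1$ entries of the first row only, so that these entries become $(-b_1,0,\dots,0)$. Then $b_1^2\sim\chi^2_{d-1}$.

The matrix now has the form

$$
\begin{pmatrix}a_0&-b_1e_1^T\\0&X'\end{pmatrix},
$$

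where $X'$ is standard Gaussian of size $(n-1)\times(d-1)$. Repeat steps 2 and 3 on $X'$. This mixes only rows $2,\dots,n$ and columns $3,\dots,d$, so it preserves the first row and column. After $K$ rounds, the first $K$ columns and rows give (7). $\blacksquare$

**Proof of Proposition 3.** Fix $K\ge2$ and, for large $n$, apply Lemma 7 to each $u\in\mathcal U_n$. This produces at most $2K(d+3)$ $\chi^2$ variables. By Lemma 6, almost surely and uniformly in $u$,

$$
a_k/\sqrt n\to1,\qquad b_{k+1}/\sqrt n\to\sqrt\gamma\qquad(0\le k<K). \tag{8}
$$

We work on the probability-one event where (8) holds for every $K$. It does not depend on $\lambda$, and the rest of the proof is deterministic.

Let $o(1)$ denote a vector whose norm tends to zero uniformly in $u$, for fixed $K$ and $\lambda$. Composing the two relations in (7) and using (8) gives

$$
\begin{aligned}
\hat\Sigma v_0&=v_0-\sqrt\gamma\,v_1+o(1),\\
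\hat\Sigma v_k&=(1+\gamma)v_k-\sqrt\gamma\,(v_{k-1}+v_{k+1})+o(1)\qquad(1\le k<K).
\end{aligned}\tag{9}
$$

Given $\lambda>0$, put $\rho=\sqrt\gamma\,t<1$ and $g=\sum_{k=0}^{K-1}\rho^kv_k$. Equation (1) says that $1+\gamma+\lambda=\sqrt\gamma\,(\rho+\rho^{-1})$. When we expand $(\hat\Sigma+\lambda I)g$ using (9), the coefficients of $v_1,\dots,v_{K-2}$ therefore cancel, leaving

$$
(\hat\Sigma+\lambda I)g=(1+\lambda-\gamma t)\,u+\sqrt\gamma\,\rho^{K-1}(\rho v_{K-1}-v_K)+o(1).
$$

Again by (1), $1+\lambda-\gamma t=1/t-\gamma=\lambda/p$. Multiplying by $p(\hat\Sigma+\lambda I)^{-1}$, which has operator norm at most $1/\lambda$, yields

$$
\limsup_{n\to\infty}\ \max_{u\in\mathcal U_n}\|P_\lambda u-pg\|\le\frac{2\sqrt\gamma}{\lambda}\,\rho^{K-1}.
$$

By orthonormality,

$$
u^T(pg)=p,\qquad \|pg\|^2=p^2\sum_{k=0}^{K-1}\rho^{2k}=q\,(1-\rho^{2K}).
$$

Since $P_\lambda u$ does not depend on $K$, letting $K\to\infty$ proves both limits. $\blacksquare$

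**Proof of Proposition 4.** Almost surely, $X$ has full rank.

*Residual.* Draw $\xi\sim\mathcal N(0,I_d)$ independently of $X$, and choose an orthogonal matrix $O=O(\xi)$ with $Ou=\xi/\|\xi\|$. Given $\xi$, the matrix $XO^T$ is standard Gaussian, so it is independent of $\xi$. The projection onto its kernel is $Q=OP_0O^T$. Hence $Q$ is independent of $\xi$, has rank $(d-n)_+$, and satisfies

$$
u^TP_0u=\|P_0u\|^2=\frac{\|Q\xi\|^2}{\|\xi\|^2}.
$$

The numerator is $\chi^2_{(d-n)_+}$ and the denominator is $\chi^2_d$. By Lemma 6, the ratio tends to $(\gamma-1)_+/\gamma$ almost surely, uniformly in $u\in\mathcal U_n$.

*Trace.* Let $H=X$ if $n\ge d$, and $H=X^T$ otherwise. Then $\operatorname{Tr}(X^TX)^+=\operatorname{Tr}(H^TH)^{-1}$. Let $D_j$ be the squared distance from the $j$th column $h_j$ of $H$ to the span of the other columns. That span is independent of $h_j$ and has codimension $|n-d|+1$, so $D_j\sim\chi^2_{|n-d|+1}$.

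The vector $H(H^TH)^{-1}e_j$ lies in the column space of $H$, has inner product $1$ with $h_j$, and is orthogonal to the other columns. Its squared length, which is $e_j^T(H^TH)^{-1}e_j$, thus equals $1/D_j$. Therefore

$$
\operatorname{Tr}(X^TX)^+=\frac1n\sum_{j=1}^{\min\{n,d\}}\frac{1}{D_j/n}.
$$

By Lemma 6, almost surely $D_j/n\to|1-\gamma|$ uniformly in $j$. Since each $D_j$ is positive, this gives the stated limit, including the value $\infty$ at $\gamma=1$. $\blacksquare$

**Proof of Theorem 2.**

*Limiting bias and variance.* For $\lambda=0$, set $p=q=(1-1/\gamma)_+$. Expanding the bias in Proposition 1 and using $\beta=\tilde\beta-\Gamma$ gives

$$
B_\lambda=\omega^2+\|P_\lambda\tilde\beta\|^2-\big(\tilde\beta^TP_\lambda\tilde\beta+\Gamma^TP_\lambda\Gamma-\beta^TP_\lambda\beta\big).
$$

We have $\|\tilde\beta\|^2=s^2$ and $s^2+\omega^2-r^2=2(\omega^2+\eta)$. Propositions 3 and 4 thus show that, almost surely, for all $\lambda\ge0$,

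$$
B_\lambda\to\omega^2+s^2q-2(\omega^2+\eta)p. \tag{10}
$$

On the same event, Proposition 1 and the uniformity over $e_1,\dots,e_d$ give, for all $\lambda>0$,

$$
V_\lambda\to\tilde\sigma^2\gamma\,\frac{p-q}{\lambda}=\tilde\sigma^2\frac{\gamma t^2}{1-\gamma t^2}. \tag{11}
$$

Equation (10) at $\lambda=0$ and the trace limit in Proposition 4 give (5).

*Expression in terms of $m$.* The factor $t$ is the smaller root of the quadratic in (1), so

$$
p=1-\frac{1+\gamma+\lambda-\sqrt{(1-\gamma+\lambda)^2+4\gamma\lambda}}{2\gamma}=\lambda m(-\lambda).
$$

Differentiating this explicit identity and using $d\lambda/dt=\gamma-1/t^2$ and (2), we obtain

$$
m(-\lambda)-\lambda m'(-\lambda)=-\frac{dt}{d\lambda}=\frac{t^2}{1-\gamma t^2}=\frac{p-q}{\lambda}.
$$

Hence $q=\lambda^2m'(-\lambda)$, and (10) and (11) are exactly (3) and (4).

*Agreement at zero.* As $\lambda\to0^+$ we have $t\to t_0$, so $p\to(1-1/\gamma)_+$. For $\gamma\ne1$, substituting $t_0$ gives

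$$
q\to\Big(1-\frac1\gamma\Big)_+,\qquad \frac{\gamma t^2}{1-\gamma t^2}\to\frac{\min\{1,\gamma\}}{|1-\gamma|}.
$$

For $\gamma=1$, we have $q=(1-t)/(1+t)\to0$ and $t^2/(1-t^2)\to\infty$. In all cases, (3) and (4) tend to the values in (5). $\blacksquare$

## Appendix C. Proof of Theorem 5

Equation (6) follows from (10) and (11). Write $h=\|f\|^2/c$, where $f(t)=(1-t,\sqrt{\kappa\gamma}\,t)$ is affine and nonzero, and $c(t)=1-\gamma t^2$. On $[0,t_0)$,

$$
h''=\frac2c\Big\|f'-\frac{c'}{c}f\Big\|^2+\frac{2\gamma\|f\|^2}{c^2}>0 .
$$

The risk is therefore strictly convex in $t$. Its derivative in $t$ is $2s^2(\zeta-\psi(t))$, where

$$
\psi(t)=-\frac{h'(t)}2=\frac{(1-t)(1-\gamma t)-\kappa\gamma t}{(1-\gamma t^2)^2}=\frac{t\,(\lambda-\kappa\gamma)}{(1-\gamma t^2)^2}.
$$

We have $\psi'<0$, $\psi(0)=1$, and $\psi(t)\to\zeta_0$ as $t\to t_0$. The unique minimizer is thus $t=t_0$ if $\zeta\le\zeta_0$, it is $t=0$ if $\zeta\ge1$, and it is the interior point $\psi^{-1}(\zeta)$ otherwise.

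In the interior case, $\partial_\zeta\lambda_C=(d\lambda/dt)/\psi'(t)>0$. The function $\psi$ vanishes exactly at $\lambda=\kappa\gamma$, so this is the minimizer for $\zeta=0$. Hence $\lambda_S=\kappa\gamma$, and the sign statement follows by monotonicity.

Finally, if $\zeta<\zeta_0$, then $\gamma\neq1$, and the right derivative of the risk at $\lambda=0$ is

$$
2s^2(\zeta_0-\zeta)\,\frac{t_0^2}{1-\gamma t_0^2}>0.\qquad\blacksquare
$$
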